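# The LP-Update Policy over Long Horizons: Uniformly Near-Optimal for Weakly Communicating Arms, but Not in General

Claude

*Autonomous unpublished manuscript*

## Abstract

The LP-update policy of Gast, Gaujal and Yan controls a restless bandit with $N$ arms by solving a new linear program at every epoch. It was designed for long horizons $T$, but its known horizon-uniform guarantees require an ergodicity condition. We show that its gap to the LP bound, per arm and per epoch, is $O(\min(D,T)\sqrt{d/N})$ for every model with $d$ states whose activation fraction is bounded away from 0 and 1. Here $D$ is a recovery time of a single unconstrained arm. Five-state examples show that the worst-case dependence on $D$, $T$ and $N$ is tight until the gap becomes constant.

For every fixed weakly communicating model, the gap is $O(1/\sqrt N)$ uniformly in $T$, even with periodic arms and time-varying rewards and budgets. This fails in general. For every $\varepsilon>0$ there is a fixed model on which, when $T\gg\sqrt N$ and $\log T\ll N$, LP-update earns at most a fraction $\varepsilon+o(1)$ of the optimum, while a policy that solves one LP is asymptotically optimal. Finally, a rule for when to stop re-solving at most doubles the gap of LP-update and reduces the worst case to $O(\sqrt{(d+\log NT)/N})$.

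## 1 Introduction

A restless bandit consists of $N$ Markovian arms, a prescribed fraction of which must be activated at each of $T$ epochs. Imposing this budget only in expectation yields a linear program (LP). Gast, Gaujal and Yan [5] derive two general policies from it. *LP-filling* solves the LP once and tracks its solution. *LP-update* solves it again from the observed state at every epoch. For fixed $T$, both are within $O(1/\sqrt N)$ of the LP bound.

These rates say little about long horizons, which are the reason for LP-update. In the experiments of [5], LP-filling is sometimes far from optimal with $10^5$ arms, whereas LP-update does well with 20. The explanation offered there is that re-solving corrects deviations before they grow. This raises the question of whether LP-update is near-optimal *uniformly in the horizon*, and under what condition on the arms.

We answer it in terms of a recovery time $D$, which measures how fast one arm, free of any budget, can catch up with another (Definition 2). Our results are the following.

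1. For every model with $d$ states and activation fraction bounded away from 0 and 1, LP-update loses $O(\min(D,T)\sqrt{d/N})$ per arm and per epoch (Theorem 1). For every fixed weakly communicating model, the loss is $O(1/\sqrt N)$ uniformly in $T$ (Theorem 2). We need no aperiodicity, unichain, indexability, regularity or attractor assumption, and rewards and budgets may vary with time.
2. The bound is attained by five-state models (Theorem 4). For a fixed number $d\ge5$ of states and activation fraction $1/4$, the worst-case loss therefore vanishes exactly when $N\gg\min(D,T)^2$.
3. Feedback can destroy almost all of the reward. On a fixed model, LP-update collapses when $T\gg\sqrt N$, while LP-filling remains asymptotically optimal as long as $\log T\ll N$ (Theorem 5).
4. The damage done by re-solving can be measured online. Stopping when it passes a threshold at most doubles the gap, and makes $N\gg d+\log T$ arms sufficient (Theorem 7).

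### 1.1 Related work

For fixed $T$, LP-based policies are analyzed in [1, 5, 6, 11, 16, 17], and Yan, Wang and Ying [15] improve on them for degenerate problems. Brown and Zhang [2] and Gast, Gaujal and Yan [7] give bounds for re-solving that are polynomial in $T$ in general, and linear in $T$ under an ergodicity condition. We do not claim the quadratic case $D\ge T$ of Theorem 1 as new. We know of no earlier proof that it is tight.

The closest work is by Gast and Narasimha [8]. They prove an $O(1/\sqrt N)$ average-reward bound for rolling-horizon LP-update, assuming that any arm couples with a passive arm with positive probability. This excludes, for instance, arms that freeze when passive. Narasimha and Gast [12] treat distinct arms under a condition of the same kind. The key step in [8] is a horizon-uniform Lipschitz bound on the LP value. We obtain such a bound from controllability alone, by an argument on the dual prices.

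For stationary average-reward problems, other policies are asymptotically optimal under weak assumptions [9, 14]. The rate is $O(1/\sqrt N)$ when the optimal single-arm policy is unichain and aperiodic [10]. Those policies steer the system toward a stationary LP solution, which need not exist in our setting.

In revenue management, Cooper [4] shows that re-solving can lower revenue, and Bumpensanti and Wang [3] show that infrequent re-solving can beat frequent re-solving. Those losses are of lower order than the total revenue, unlike the loss in Theorem 5.

## 2 Model description

Each of $N$ arms has a state in $\{1,\dots,d\}$. At each epoch $t\in\{0,\dots,T-1\}$, the controller sees all states and gives action 1 to exactly $\alpha_tN$ arms, where $\alpha_tN$ is an integer. The other arms get action 0. An arm in state $s$ with action $a$ earns $R^a_s(t)\in[-1,1]$ and moves to $s'$ with probability $P^a_{ss'}$, independently of the other arms. Several arm types are modeled by block-diagonal matrices. We assume that
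$$\bar\alpha:=\min_t\min(\alpha_t,1-\alpha_t)>0 .$$
The model is *time-homogeneous* if rewards and budgets do not depend on $t$, as in [5].

Let $M_s(t)$ be the fraction of arms in state $s$, and $Y_{s,a}(t)$ the fraction in state $s$ with action $a$. The value of a policy is its expected total reward divided by $N$. The best value is $V_{\rm opt}$.

Write $\phi(\mathbf y)_{s'}=\sum_{s,a}y_{s,a}P^a_{ss'}$. The LP started at epoch $t$ from a distribution $\mathbf m$ is
$$
V_t(\mathbf m)=\max_{\mathbf y\ge0}\ \sum_{u=t}^{T-1}\langle \mathbf R(u),\mathbf y(u)\rangle
\quad\text{s.t.}\quad \sum_s y_{s,1}(u)=\alpha_u,\quad \sum_a y_{s,a}(u)=m_s(u), \tag{1}
$$
where $\mathbf m(t)=\mathbf m$ and $\mathbf m(u+1)=\phi(\mathbf y(u))$. We set $V_T=0$ and $V_{\rm rel}=V_0(\mathbf M(0))$. Under any policy, $\mathbb E\mathbf Y$ is feasible for (1), so $V_{\rm opt}\le V_{\rm rel}$.

**Definition 1 (LP-update [5]).** At epoch $t$, compute an optimal solution $\mathbf y^t$ of the LP $V_t(\mathbf M(t))$. In each state $s$, activate $Ny^t_{s,1}(t)$ arms, rounded up or down at random so that the expectation is preserved and the total is $\alpha_tN$.

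Its value is denoted $V_{\rm up}$. All our results hold however ties between optimal solutions are broken.

## 3 LP-based prices and the recovery time

Given prices $\gamma_t,\dots,\gamma_{T-1}\in\mathbb R$, set $h_T=0$ and
$$
h_u(s)=\max_{a}Q_{s,a}(u),\qquad Q_{s,a}(u)=R^a_s(u)+\gamma_u(a-\alpha_u)+(P^ah_{u+1})(s). \tag{2}
$$
By LP duality, $V_t(\mathbf m)$ is the minimum of $\langle\mathbf m,h_t\rangle$ over all prices. We call the minimizers *optimal prices*. The LP-index is $I_s(u)=Q_{s,1}(u)-Q_{s,0}(u)$.

The *LP-filling* policy [5], whose value is $V_{\rm fill}$, uses an optimal solution $\mathbf y^*$ and optimal prices computed at epoch 0. It spends its budget in three passes:

- first on arms of positive index;
- then on up to $\lfloor Ny^*_{s,1}(t)\rfloor$ arms in each state $s$ of index zero;
- finally on the remaining arms.

We now define the parameter that governs LP-update. Let
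$$(Bh)(s)=\max_a (P^ah)(s)$$
be the Bellman operator of one arm with no reward and no budget. A partition of the states into *cells* is *admissible* if all successors of any given cell, under both actions, lie in a single cell. The one-cell partition is always admissible. Finer partitions record what no action can change, such as an arm's type or its phase in a cycle. Write
$$\operatorname{osc}(h)=\max h-\min h,\qquad \operatorname{sp}(h)=\max_{\text{cells }c}\Big(\max_c h-\min_c h\Big).$$

**Definition 2 (Recovery time).** The recovery time $D$ is the least $n\ge1$ such that, for some admissible partition, $\operatorname{sp}(B^nh)\le\frac12\operatorname{sp}(h)$ for all $h\in\mathbb R^d$. If there is no such $n$, then $D=\infty$.

This is a span contraction condition, a standard tool for Markov decision processes [13]. If any two rows of $P^0$ and $P^1$ share mass at least $\rho$, then $D\le\lceil1/\rho\rceil$. But $D$ can be small without any mixing. A deterministic arm that can go from any state to any state in exactly $n$ steps has $D\le n$. Every communicating arm has $D<\infty$, whatever its period (Appendix A.4).

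## 4 Horizon-uniform convergence rate of the LP-update policy

**Theorem 1.** *For every model, initial condition, $N$ and $T$,*
$$0\le V_{\rm rel}-V_{\rm up}\le \frac{14}{\bar\alpha^2}\,T\,\min(D,T)\sqrt{\frac dN}.$$

*Sketch of proof.* The full proof is in Appendix A.3. Each epoch costs at most the size of the noise times $\operatorname{sp}(h_t)$, so we must bound this span independently of $T$.

Two inequalities are available. The span is small if prices are small, because a badly placed arm can then catch up cheaply. Prices are small if the span is small, because arms would otherwise leave the LP plan to follow the prices. Over one window of length $D$, these inequalities are circular and give no contraction. However, the second also holds over many consecutive windows, and it involves the span only *once*, at the far end. We place that end at the first window where the span is small, and the intermediate terms are absorbed. □

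To state the qualitative version, draw an edge $s\to s'$ when $P^0_{ss'}+P^1_{ss'}>0$. Let $U$ be the set of states that lie in no closed strongly connected component. Say that a set $A$ *can be held* if every state of $A$ has an action whose successors all lie in $A$. The arm is *weakly communicating* if there is one closed component and no nonempty subset of $U$ can be held. This class contains all communicating arms and all arms that are unichain under every policy [13].

**Theorem 2.** *Suppose that no nonempty subset of $U$ can be held, as is the case for any finite collection of weakly communicating arm types. There is a constant $C$, depending only on $P^0$, $P^1$ and $\bar\alpha$, such that for all rewards, initial conditions, $N$ and $T$,*
$$V_{\rm rel}-V_{\rm up}\le \frac{CT}{\sqrt N}.$$

*Sketch of proof.* The full proof is in Appendix A.4. The closed components have a finite recovery time. Noise from arms in $U$ can cost a factor $T$ more, but the expected mass of $U$ decays geometrically. □

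The same span bound has three further consequences, proved in Appendix A.5. The second accounts for the robustness to estimation errors reported in [6].

**Corollary 3.** *Let $D<\infty$ and $C_D=14D/\bar\alpha^2$.*

*(a) Limited lookahead. Cut the horizon into blocks of length $\tau$, and in each block run LP-update with the end of the block as its horizon. The gap to $V_{\rm rel}$ is at most $C_DT(\sqrt{d/N}+1/\tau)$.*

*(b) Wrong transition matrices. Suppose that the one-cell partition attains $D$. Run LP-update on a true system whose transition rows are within $\ell_1$ distance $\eta$ of those of the model. Its gap to the true optimum is at most $C_DT(\sqrt{d/N}+\eta)$.*

*(c) Weakly coupled MDPs. Allow $n_A$ actions, with $B$ maximizing over all of them, and constraints $\sum_{s,a}Y_{s,a}(t)\mathbf c(s,a)\le\mathbf b(t)$. Suppose that the entries of $\mathbf c$ lie in $[0,1]$, that action 0 consumes nothing, and that the entries of $\mathbf b(t)$ are at least $\bar\alpha\in(0,\frac12]$. Then LP-update, with all other actions rounded down, has gap at most $C_DT(\sqrt{d/N}+dn_A/N)$.*

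## 5 The LP-update policy in the general case

### 5.1 Lower bounds

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. For every integer $D_0\ge4$, there is a time-homogeneous model with $d=5$, $\alpha=1/4$ and $D\le D_0$ such that, for all even $T\ge4$ and all $N\ge256$ divisible by 8,*
$$V_{\rm rel}-V_{\rm up}\ge c\,T\min\Big\{1,\frac{\min(D_0,T)}{\sqrt N}\Big\}.$$

This loss is due to the policy and not to a loose relaxation. By Theorem 7 below, the bound also holds against $V_{\rm opt}$, with $c/2$ in place of $c$, once $\min(D_0,T,\sqrt N)$ exceeds a large constant times $\sqrt{\log(2NT)}$.

**Theorem 5.** *For every $\varepsilon>0$, there are a time-homogeneous model with rewards in $[0,1]$, an initial distribution, an integer $L\ge1$ and constants $c,C>0$ such that*
$$V_{\rm rel}\ge cT,\qquad V_{\rm up}\le\varepsilon V_{\rm rel}+C\sqrt N,\qquad V_{\rm fill}\ge V_{\rm rel}-CT\sqrt{\frac{\log T}{N}}$$
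*for all $T=(L+1)K$ with $K\ge2$ and all $N$ divisible by $2(L+3)$.*

*Sketch of proof of Theorems 4 and 5.* The full proofs are in Appendix B. An arm can take a risk for a small bonus. It then needs a repair with probability $1/2$, and it breaks if the repair is denied. The LP takes exactly enough risk to fill the repair capacity on average, so about $\sqrt N$ arms break.

Under LP-filling, these losses reduce the number of arms at risk, which creates a safety margin. LP-update treats the margin as unused capacity and fills it again. It therefore loses about $\sqrt N$ more arms in every cycle. □

Some dependence on $d$ is also unavoidable, for a different reason. The LP may prefer a fresh lottery to each of its possible outcomes, in which case LP-update pays to redraw it at every opportunity.

**Proposition 6.** *For all even $N\ge34$ and even $T\ge4N$, there is a model with time-varying rewards, $\alpha=1/2$, $D\le2$ and $d=2N$ for which $V_{\rm opt}-V_{\rm up}\ge T/136$. Each of its arm types is communicating and has at most four states.*

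### 5.2 The LP-stop policy

Let $h^t_u$ denote the functions (2) for optimal prices of the LP solved at epoch $t$. Define
$$\ell_t=\langle\mathbf M(t+1),h^t_{t+1}\rangle-V_{t+1}(\mathbf M(t+1))\ \ge 0. \tag{3}$$
This is the amount by which the old prices overvalue the new state, and it is known at epoch $t+1$. Lemma 9 shows that the gap of LP-update is exactly $\mathbb E\sum_t\ell_t$. Set
$$\theta=\frac{3T}{\bar\alpha}\sqrt{\frac{\log(2NT)}N},\qquad p=\min\Big\{1,\ \frac1{\bar\alpha}\sqrt{\frac{\log(2NT)}{2N}}\Big\}.$$

**Definition 3 (LP-stop).** Run LP-update until the first epoch $t$ at which $\sum_{u<t}\ell_u>\theta$. From then on, solve no further LP and proceed as follows.

- Declare each arm *spare*, independently and with probability $p$.
- At epoch $u\ge t$, each other arm in state $s$ independently takes action $a$ with probability proportional to $y^t_{s,a}(u)$.
- The spare arms take the actions needed to meet the budget. If this is ever impossible, act arbitrarily afterwards.

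Rounding an LP solution with a safety margin is a known device; see [16], and [10] for the use of spare arms. What is new here is the switching rule.

**Theorem 7.** *For every model, initial condition, $N$ and $T$, the value $V_{\rm stop}$ of LP-stop satisfies*
$$V_{\rm rel}-V_{\rm stop}\le\min\Big\{2\,(V_{\rm rel}-V_{\rm up}),\ \ \frac{11\,T}{\bar\alpha}\cdot\frac{\sqrt d+\sqrt{\log(2NT)}}{\sqrt N}\Big\}.$$

*Sketch of proof.* The full proof is in Appendix A.6. Switching costs at most $\theta$, and it happens only after a loss of $\theta$ has been recorded. □

In particular, any rate of convergence of LP-update to the LP bound, including an exponential one, also holds for LP-stop.

## 6 Conclusion and future work

Re-solving the LP is near-optimal over arbitrarily long horizons when a single arm can recover from a deviation, and its worst-case loss is proportional to the recovery time. When recovery is impossible, re-solving can be far worse than following one plan. The sum $\sum_t\ell_t$ detects this while the policy runs.

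Two questions remain open. We have not determined the sharp dependence on $d$ and $\bar\alpha$ in Theorem 1. Also, the condition of Theorem 2 is only shown to be sufficient, and we do not classify the multichain models on which LP-update fails.

## A Proof of the upper bounds

### A.1 Notations

For a set $A$ of states, write $m_A=\sum_{s\in A}m_s$. If a vector $\boldsymbol\xi$ sums to zero on every cell, then $|\langle\boldsymbol\xi,h\rangle|\le\frac12\|\boldsymbol\xi\|_1\operatorname{sp}(h)$. If only its total is zero, the same holds with $\operatorname{osc}$.

The price term in (2) averages to zero under any feasible $\mathbf y$. Hence, for any prices,
$$\langle\mathbf m(u),h_u\rangle\ge\langle\mathbf R(u),\mathbf y(u)\rangle+\langle\mathbf m(u+1),h_{u+1}\rangle. \tag{4}$$
Summing gives $V_u(\mathbf m')\le\langle\mathbf m',h_u\rangle$ for every distribution $\mathbf m'$.

If $\mathbf y$ and the prices are both optimal, then every inequality (4) is an equality. In that case $\langle\mathbf m(u),h_u\rangle=V_u(\mathbf m(u))$ for all $u\ge t$, and $y_{s,a}(u)>0$ only if $a$ attains the maximum in (2).

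### A.2 Two technical lemmas

**Lemma 8 (Span bound).** *Take any optimal prices for $V_t(\mathbf m)$.*

*(i) For all $u\ge t$, $\operatorname{osc}(h_u)\le3T/\bar\alpha$.*

*(ii) Let $U$ be a set of states, possibly empty, whose complement is closed under both actions. Suppose that the model restricted to the complement has recovery time $D<\infty$, and compute $\operatorname{sp}$ over the corresponding cells. Then*
$$\operatorname{sp}(h_t)\le\frac{9D+3T\,m_U}{\bar\alpha^2}.$$

*Proof.* Fix an optimal $\mathbf y$, with state distributions $\mathbf m(u)$. For $t\le u\le v\le T$, let $\Gamma(u,v)=\sum_{w=u}^{v-1}|\gamma_w|$.

*Prices bound the span.* As $(s,a)$ varies, $R^a_s(w)+\gamma_w(a-\alpha_w)$ stays in an interval of length $2+|\gamma_w|$. The operator $B$ is monotone and commutes with adding constants. By induction,
$$\operatorname{osc}(h_u-B^{v-u}h_v)\le2(v-u)+\Gamma(u,v). \tag{5}$$

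*The span bounds prices.* Consider the single-arm rule that is active at epoch $w$ exactly when $\gamma_w>0$. Its price term at $w$ is at least $\bar\alpha|\gamma_w|$. Let $\mathbf m'$ be its state distribution at epoch $v$ when it starts from $\mathbf m(u)$ at epoch $u$. By (2), and by equality in (4),
$$\bar\alpha\Gamma(u,v)-(v-u)+\langle\mathbf m',h_v\rangle\le\langle\mathbf m(u),h_u\rangle\le(v-u)+\langle\mathbf m(v),h_v\rangle .$$
Therefore
$$\bar\alpha\Gamma(u,v)\le2(v-u)+\langle\mathbf m(v)-\mathbf m',h_v\rangle. \tag{6}$$
Taking $v=T$ in (5) and (6) gives $\operatorname{osc}(h_u)\le2T+2T/\bar\alpha$. Since $\bar\alpha\le\frac12$, this proves (i).

Now take $u=t$. The distribution $\mathbf m(v)$ is produced by the single-arm rule that chooses $a$ with probability proportional to $y_{s,a}(w)$. An arm that starts outside $U$ is in the same cell at epoch $v$ under both rules. For arms that start in $U$, we use (i). Thus
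$$\bar\alpha\Gamma(t,v)\le2(v-t)+\operatorname{sp}(h_v)+3Tm_U/\bar\alpha. \tag{7}$$

*Combining the two bounds.* Let $t_k=\min(t+kD,T)$ and $s_k=\operatorname{sp}(h_{t_k})$. By (5) and the definition of $D$,
$$s_k\le\tfrac12s_{k+1}+2D+\Gamma(t_k,t_{k+1}).$$
This also holds for a window shorter than $D$, because then $h_{t_{k+1}}=0$. Sum over $0\le k<n$ and apply (7) once, with $v=t_n$. With $b=2D(1+1/\bar\alpha)$, we get
$$s_0+\frac12\sum_{k=1}^{n-1}s_k\le nb+\Big(\frac12+\frac1{\bar\alpha}\Big)s_n+\frac{3Tm_U}{\bar\alpha^2}.$$
Choose the least $n\ge1$ with $s_n\le2b$, which exists because $h_T=0$. The second term on the left is then at least $(n-1)b$, so
$$s_0\le2b\Big(1+\frac1{\bar\alpha}\Big)+\frac{3Tm_U}{\bar\alpha^2}.$$
The first term on the right equals $4D(1+1/\bar\alpha)^2$, which is at most $9D/\bar\alpha^2$. □

Let $\mathcal F_t$ be the history of LP-update up to and including the LP solved at epoch $t$, before rounding. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$ and $h^T_T=0$, and set
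$$\hat{\mathbf m}=\phi(\mathbf y^t(t)),\qquad \boldsymbol\xi(t)=\mathbf M(t+1)-\hat{\mathbf m}.$$
Let $\boldsymbol\xi^A(t)$ be the part of $\boldsymbol\xi(t)$ due to arms whose state at epoch $t$ is in $A$. The next lemma refines the telescoping argument of [5].

**Lemma 9 (Loss per epoch).** *Under LP-update,*
$$V_t(\mathbf M(t))=\mathbb E_t\big[\langle\mathbf R(t),\mathbf Y(t)\rangle+\ell_t+V_{t+1}(\mathbf M(t+1))\big]. \tag{8}$$
*In particular, $V_{\rm rel}-V_{\rm up}=\mathbb E\sum_t\ell_t$. Moreover,*
$$\ell_t\le\langle\boldsymbol\xi(t),h^t_{t+1}-h^{t+1}_{t+1}\rangle,\qquad \mathbb E_t\ell_t\le\mathbb E_t\big|\langle\boldsymbol\xi(t),h^{t+1}_{t+1}\rangle\big|, \tag{9}$$
$$\mathbb E\big[\|\boldsymbol\xi^A(t)\|_1\mid\mathcal F_t,\mathbf Y(t)\big]\le3\sqrt{dM_A(t)/N}. \tag{10}$$

*Proof.* Rounding is unbiased, so $\mathbb E_t\mathbf Y(t)=\mathbf y^t(t)$ and $\mathbb E_t\boldsymbol\xi(t)=0$. By (3), the right side of (8) equals $\langle\mathbf R(t),\mathbf y^t(t)\rangle+\langle\hat{\mathbf m},h^t_{t+1}\rangle$. This is $V_t(\mathbf M(t))$, by equality in (4).

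Next, $\ell_t=\langle\mathbf M(t+1),h^t_{t+1}-h^{t+1}_{t+1}\rangle$, and
$$\langle\hat{\mathbf m},h^t_{t+1}\rangle=V_{t+1}(\hat{\mathbf m})\le\langle\hat{\mathbf m},h^{t+1}_{t+1}\rangle .$$
This gives the first part of (9). The second follows because $h^t_{t+1}$ is $\mathcal F_t$-measurable.

For (10), rounding changes the action of less than one arm in each occupied state. It contributes at most $2\min(d,NM_A)/N\le2\sqrt{dM_A/N}$. Given the actions, the transitions are independent, and the variances of the $d$ coordinates sum to at most $M_A/N$. By Cauchy–Schwarz, the transitions contribute at most $\sqrt{dM_A/N}$. □

### A.3 Proof of Theorem 1

Suppose that $D\le T$. The mass of each cell at epoch $t+1$ is determined by the cell masses at epoch $t$, so $\boldsymbol\xi(t)$ sums to zero on every cell. By (9), (10) and Lemma 8(ii) with $U=\emptyset$,
$$\mathbb E\ell_t\le\frac12\cdot\frac{9D}{\bar\alpha^2}\cdot3\sqrt{\frac dN}.$$
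If $D>T$, Lemma 8(i) gives the same bound with $3T/\bar\alpha$ in place of $9D/\bar\alpha^2$. Summing over $t$ proves the theorem. □

### A.4 Proof of Theorem 2

*The closed components have finite recovery time.* Partition the complement of $U$ into the cyclic classes of the closed components. This partition is admissible. Let $\bar P=(P^0+P^1)/2$. There are a common multiple $n$ of the periods and a constant $c>0$ such that $(\bar P^n)_{ss'}\ge c$ whenever $s$ and $s'$ share a cell. With maxima and minima taken over the cell of $s$,
$$\max h\ge(B^nh)(s)\ge(\bar P^nh)(s)\ge c\max h+(1-c)\min h .$$
So $B^n$ contracts $\operatorname{sp}$ by a factor $1-c$, and the restricted model has recovery time $D\le n\lceil1/c\rceil$.

*The mass of $U$ decays.* The function $f_n=B^n\mathbf 1_U$ is the largest probability of still being in $U$ after $n$ steps. It is nonincreasing in $n$. A state has $f_{n+1}=1$ exactly when one of its actions leads surely into $\{f_n=1\}$. These sets therefore stabilize by step $d$, at a set that can be held. By assumption, that set is empty.

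Hence $f_d\le\lambda\mathbf 1_U$ for some $\lambda\in(0,1)$, and $\mathbb EM_U(t)\le\lambda^{\lfloor t/d\rfloor}$ under every policy.

*Summing the losses.* Split $\boldsymbol\xi(t)=\boldsymbol\xi^{U^c}(t)+\boldsymbol\xi^U(t)$. The first part vanishes on $U$ and sums to zero on every cell. The second has total zero. Since $M_U(t+1)\le M_U(t)$, Lemmas 8 and 9 give
$$\mathbb E_t\ell_t\le\frac32\sqrt{\frac dN}\left(\frac{9D+3TM_U(t)}{\bar\alpha^2}+\frac{3T}{\bar\alpha}\sqrt{M_U(t)}\right).$$
By Jensen's inequality, $\sum_t\mathbb EM_U(t)\le\sum_t\mathbb E\sqrt{M_U(t)}\le d/(1-\sqrt\lambda)$. Summing over $t$ proves the theorem. □

### A.5 Proof of Corollary 3

Let $\Lambda=9D/\bar\alpha^2$. By Lemma 8(ii) and weak duality, for any horizon,
$$|V_t(\mathbf m)-V_t(\mathbf m')|\le\tfrac12\Lambda\|\mathbf m-\mathbf m'\|_1 \tag{11}$$
whenever $\mathbf m$ and $\mathbf m'$ have the same cell masses.

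(a) Let $W_k$ be the LP value function of block $k$, and let $\mathbf m^*$ be an optimal trajectory of the full LP. Then $V_{\rm rel}\le\sum_kW_k(\mathbf m^*(k\tau))$. By (11), replacing $\mathbf m^*(k\tau)$ with $\mathbf M(k\tau)$ costs at most $\Lambda$ for each of the fewer than $T/\tau$ blocks after the first. Now apply Theorem 1 to each block.

(b) Take optimal prices at epoch 0. Their tails are optimal for $V_u(\mathbf m^*(u))$, so $\operatorname{osc}(h_u)\le\Lambda$ for all $u$. For any policy in the true system, (4) holds in expectation up to an error of $\Lambda\eta/2$. The true optimum is therefore at most $V_{\rm rel}+T\Lambda\eta/2$.

For LP-update, (11) gives
$$V_t(\mathbf M(t))\le\langle\mathbf R(t),\mathbf y^t(t)\rangle+V_{t+1}(\mathbf M(t+1))+\tfrac12\Lambda\|\boldsymbol\xi(t)\|_1. \tag{12}$$
In the true system, $\mathbb E\|\boldsymbol\xi(t)\|_1\le3\sqrt{d/N}+\eta$. Summing over $t$ gives the claim.

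(c) Use the price term $\boldsymbol\gamma_u\cdot(\mathbf b(u)-\mathbf c(s,a))$ with $\boldsymbol\gamma_u\ge0$. It has three properties:

- it ranges over an interval of length at most $\|\boldsymbol\gamma_u\|_1$;
- it is at least $\bar\alpha\|\boldsymbol\gamma_u\|_1$ under action 0;
- it averages to zero under an optimal solution, by complementary slackness.

Lemma 8 uses only these facts, so (11) and (12) hold. Rounding down moves a mass of at most $dn_A/N$ to action 0. This costs at most $2dn_A/N$ in reward per epoch, and gives $\mathbb E\|\boldsymbol\xi(t)\|_1\le\sqrt{d/N}+2dn_A/N$. Summing over $t$ gives the claim. □

### A.6 Proof of Theorem 7

*Switching costs at most $\theta$.* Condition on a switch at epoch $t$. Give every arm a virtual copy that follows the randomized rule of $\mathbf y^t$ with no budget. The copies earn $V_t(\mathbf M(t))$ per arm in expectation. Couple the non-spare arms to their copies until the budget cannot be met.

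At epoch $u$, the number of non-spare copies that take action 1 is a sum of $N$ independent indicators with mean $(1-p)\alpha_uN$. By Hoeffding's inequality, it exceeds $\alpha_uN$ with probability at most $1/(2NT)$. The same holds for action 0 and $(1-\alpha_u)N$.

If none of these events occurs, the spare arms can always meet the budget. Failure thus has probability at most $1/N$, and the expected loss is at most $2T(p+1/N)\le\theta$.

*The two bounds.* Let $\kappa$ be the switching epoch, with $\kappa=T$ if there is none. Couple LP-stop with a full run of LP-update. Summing (8) over $t<\kappa$ gives
$$V_{\rm rel}-V_{\rm stop}\le\mathbb E\Big[\sum_{t<\kappa}\ell_t+\theta\,\mathbf 1_{\{\kappa<T\}}\Big].$$
Each of the two terms in the bracket is at most $\sum_{t<T}\ell_t$. This proves the first bound.

The bracket is also at most $2\theta+\max_t\ell_t$. By (9) and Lemma 8(i), $\ell_t\le(3T/\bar\alpha)\|\boldsymbol\xi(t)\|_1$. Given the history and the actions, one arm's transition changes $\|\boldsymbol\xi(t)\|_1$ by at most $2/N$. By the bounded differences inequality, this norm is sub-Gaussian around its conditional mean, with variance proxy $1/N$. Together with (10), this gives
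$$\mathbb E\max_t\|\boldsymbol\xi(t)\|_1\le3\sqrt{d/N}+\sqrt{2\log T/N}.$$
The second bound follows because $6+3\sqrt2<11$. □

## B Non-optimality of the LP-update policy

### B.1 The repair model

Fix an integer $L\ge1$ and $\rho\in[0,\frac12]$. Set
$$\alpha=\frac1{L+3},\qquad n^*=1-\frac{3\alpha}2\in[2\alpha,1-\alpha].$$
Let $N$ be divisible by $2(L+3)$. The horizon consists of $K\ge2$ cycles, numbered from 0, each with phases $0,\dots,L$.

A state consists of a phase and a label. The labels are *exposed* (phases $0,\dots,L-1$), *safe* (phases $1,\dots,L$), *critical* (phase $L$) and *broken* (all phases). Thus $d=3L+2$. The phase advances at every epoch, and labels change as follows.

- In phases $j<L$, safe and broken arms keep their labels under both actions. An active exposed arm becomes safe.
- A passive exposed arm stays exposed if $j<L-1$. If $j=L-1$, it becomes critical or safe with probability $\frac12$ each.
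- In phase $L$, safe arms and active critical arms become exposed. Broken arms and passive critical arms become broken.
- Independently with probability $\rho$, an arm's phase-$L$ transition is replaced by a *reset*. The arm then becomes exposed with probability $n^*$ and broken otherwise.

An exposed arm earns $0.9$ in phase 0 under either action. It earns a further $0.1$ if it is passive in phase $L-1$. All other rewards are zero. Initially the phase is 0, a fraction $n^*$ of the arms is exposed, and the rest are broken.

In cycle $k$, let $n_k$ be the unbroken mass, $x_k$ the passive exposed mass in phase $L-1$, and $z_k$ the passive critical mass. The cycle earns $0.9n_k+0.1x_k$. Every feasible solution of the LP satisfies
$$n_{k+1}=(1-\rho)(n_k-z_k)+\rho n^*,\qquad z_k\ge(x_k/2-\alpha)^+,\qquad x_k\le n_k. \tag{13}$$

**Lemma 10.** *Start the LP in phase $j<L$ of a cycle $k\le K-2$, with $n_k\in[2\alpha,1-\alpha]$ and exposed mass in $[2\alpha,(2+L-j)\alpha]$. Then every optimal solution has $x_i=2\alpha$ and $z_i=0$ for $k\le i\le K-2$, and has $x_{K-1}=n_{K-1}$.*

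*Proof.* We first check that a plan with these values is feasible. Its unbroken masses $\bar n_i$ are convex combinations of $n_k$ and $n^*$, so they lie in $[2\alpha,1-\alpha]=[2\alpha,(2+L)\alpha]$. There are therefore enough phases to bring the exposed mass down to $2\alpha$. The broken mass is at least $\alpha$ and absorbs unused activations. Before the last cycle, the critical mass equals $\alpha$, so all of it can be activated.

For any other plan, let $\Delta_i=\bar n_i-n_i$. By (13), $\Delta_k=0$ and $\Delta_{i+1}=(1-\rho)(\Delta_i+z_i)\ge z_i/2$. Hence $x_i-2\alpha\le2z_i\le4\Delta_{i+1}$. This plan earns less than the reference plan by
$$\sum_{i=k}^{K-2}\big[0.9\Delta_{i+1}+0.1(2\alpha-x_i)\big]+0.1(\bar n_{K-1}-x_{K-1}),$$
which is at least
$$\sum_{i=k}^{K-2}\big[0.5\Delta_{i+1}+0.1(2\alpha-x_i)^+\big]+0.1(n_{K-1}-x_{K-1}). \tag{14}$$
All terms are nonnegative. They vanish together only for the stated values. □

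**Lemma 11.** *Under LP-update, if $k\le K-2$ and $n_k\in[2\alpha,1-\alpha]$, then the expectation of $z_k$ given the history at the start of the cycle is at least $\sigma:=\frac14\sqrt{\alpha/N}$.*

*Proof.* We show by induction that the exposed mass in phase $j<L$ lies in $[2\alpha,(2+L-j)\alpha]$. This holds for $j=0$.

Suppose that it holds for some $j<L-1$. By Lemma 10, the LP plans $x_k=2\alpha$. Its planned exposed mass for the next phase therefore lies in $[2\alpha,(1+L-j)\alpha]$. Rounding preserves this, since both endpoints are multiples of $1/N$.

In phase $L-1$, Lemma 10 then gives $x_k=2\alpha$ exactly. With $r=\alpha N$, the number $X$ of critical arms is $\mathrm{Bin}(2r,\frac12)$, and $Nz_k\ge(X-r)^+$. Finally,
$$\mathbb E(X-r)^+=\frac r2\binom{2r}r4^{-r}\ge\frac{\sqrt r}4 . \qquad\square$$

### B.2 Proof of Theorem 4

Take $L=1$ and $\rho=1/\lfloor D_0/2\rfloor$. Then $d=5$, $\alpha=\frac14$, $n^*=\frac58$, $T=2K$ and $\sigma=1/(8\sqrt N)$.

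Use the two phases as cells. Any two consecutive transitions include one chance of a reset, so $\operatorname{sp}(B^2h)\le(1-\rho)\operatorname{sp}(h)$. Hence $D\le2/\rho\le D_0$.

Let $\Delta_k=n^*-\mathbb En_k$ under LP-update. The expected trajectory is feasible for the LP, so (14) gives
$$V_{\rm rel}-V_{\rm up}\ge\frac12\sum_{k=1}^{K-1}\Delta_k. \tag{15}$$

Let $\hat n_k$ be the mass that would be unbroken, with the same resets, if critical arms never broke. Then $\hat n_k\ge n_k$. Also, $\hat n_k$ is an average of $N$ independent indicators and has mean $\frac58$. By the inequalities of Chebyshev and Markov,
$$\mathbb P\big(n_k\notin[\tfrac12,\tfrac34]\big)\le\mathbb P\big(|\hat n_k-\tfrac58|>\tfrac1{16}\big)+\mathbb P\big(\hat n_k-n_k>\tfrac1{16}\big)\le\frac{64}N+16\Delta_k .$$
Since $N\ge256$, Lemma 11 gives $\mathbb Ez_k\ge\sigma(\frac34-16\Delta_k)$ for $k\le K-2$. With $q=\rho+16\sigma<1$,
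$$\Delta_{k+1}=(1-\rho)(\Delta_k+\mathbb Ez_k)\ge(1-q)\Delta_k+\tfrac38\sigma .$$
It follows that
$$\Delta_k\ge\frac{3\sigma}8\cdot\frac{1-(1-q)^k}q\ge\frac{3\sigma}{16}\min(k,1/q).$$
Moreover, $\sum_{k=1}^{K-1}\min(k,1/q)\ge\frac{K-1}2\min(K,1/q)\ge\frac T8\min(K,1/q)$, and $1/q\ge\frac16\min(D_0,\sqrt N)$. Substituting in (15) proves the theorem. □

### B.3 Proof of Theorem 5

Take $\rho=0$, and take $L$ large enough that $4\alpha\le\varepsilon$. Constants $C$ below depend only on $L$. By Lemma 10, $V_{\rm rel}\ge0.9n^*K\ge K/2$.

*LP-update.* The mass $n_k$ is nonincreasing and $\sum_kz_k\le1$. By Lemma 11, the expected number of cycles $k\le K-2$ with $n_k\ge2\alpha$ is at most $1/\sigma$. A cycle earns at most $n_k$, so
$$V_{\rm up}\le2\alpha K+1+1/\sigma\le\varepsilon V_{\rm rel}+C\sqrt N .$$

*LP-filling.* Fix any optimal solution $\mathbf y^*$, with trajectory $\mathbf m^*$, and any optimal prices. The broken mass in $\mathbf y^*$ is $3\alpha/2>\alpha$, so part of it is passive and its index is at most zero. Safe arms have the same index as broken arms, namely $\gamma_t$. Some exposed mass is passive in each phase $j<L$, so its index is also at most zero.

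In phases $j<L$, the first pass therefore activates nothing. The second pass activates a mass $\min(M_s,\lfloor Ny^*_{s,1}\rfloor/N)$ in each state $s$, because $y^*_{s,1}>0$ forces the index to be zero. The third pass then has at most $\|\mathbf M-\mathbf m^*\|_1+3/N$ left to spend. The active exposed mass differs from its planned value by at most the same amount.

Let $\delta_k=n^*-n_k\ge0$. Cycle $k$ starts with $\|\mathbf M-\mathbf m^*\|_1=2\delta_k$, and its first $L-1$ transitions are deterministic. Iterating the preceding estimate gives $|x_k-x_k^*|\le C(\delta_k+1/N)$, where $x_k^*$ is the planned value. Hence
$$V_{\rm rel}-V_{\rm fill}\le C\sum_k(\mathbb E\delta_k+1/N). \tag{16}$$

Now let $k\le K-2$. If $x_k>0$, then exposed arms never ran out during the cycle, and each quota $\lfloor Ny^*_{s,1}\rfloor$ for them was met. The planned activations of exposed arms total $n^*-2\alpha$, so
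$$x_k\le2\alpha-\delta_k+L/N. \tag{17}$$
In phase $L$, the plan spends its whole budget on critical arms. Their index is thus at least zero, and the other states have quota zero. So LP-filling activates as many critical arms as the budget allows.

Write the critical mass as $x_k/2+\zeta_k$, so that $z_k=(x_k/2+\zeta_k-\alpha)^+$. If $z_k>0$, then $x_k>0$, and (17) gives
$$\delta_{k+1}=\delta_k+z_k\le\tfrac12\delta_k+\tfrac12(2\zeta_k+L/N).$$
Otherwise $\delta_{k+1}=\delta_k$. By induction,
$$\delta_k\le L/N+2\max(0,\zeta_0,\dots,\zeta_{K-2}).$$
Hoeffding's lemma gives $\mathbb Ee^{\lambda\zeta_k}\le e^{\lambda^2/(8N)}$ for all $\lambda$. Therefore $\mathbb E\delta_k\le L/N+\sqrt{2\log K/N}$. Substituting in (16) proves the theorem. □

### B.4 Proof of Proposition 6

Write $N=2J+2$ and $T=2K$. The budget is $J+1$ arms. There are three kinds of arms.

- There are $J$ *switches*, each of its own type. A switch stores a sign and the parity of the epoch. Activating it at an even epoch $t$ redraws its sign uniformly, at a cost $c_t=(1+t/T)/8\in[\frac18,\frac14)$. Otherwise its sign is unchanged.
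- One *coin* has a sign that is redrawn uniformly at every epoch.
- There are $J+1$ *fillers*, which never change state. Exactly $J$ of them earn 1 when active at an odd epoch.

The odd epochs run cyclically through the $2J$ pairs of a switch and a sign. At such an epoch, the designated switch earns $\frac12$ if it is active and has the designated sign. The coin earns $\frac12$ if it is active and has sign $+$. All other rewards are zero.

The model has $d=4J+2+2=2N$ states. Take as cells the two parity classes of each switch, the coin's two states, and the two filler types. At even parity, $B$ halves the oscillation on a switch's cell. Hence $D\le2$.

Consider the LP at an even epoch $t$ with at least $2J$ odd epochs left, and count rewards in total rather than per arm. Actions at odd epochs do not affect transitions. The best reward at an odd epoch is $J+\frac12-\frac12(\frac12-\pi)^+$, where $\pi$ is the planned probability that the designated switch has the designated sign. At even epochs, the fillers absorb any unused budget. The LP therefore separates over the switches.

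For one switch, full activation at epoch $t$ costs $c_t$ and makes $\pi=\frac12$ from then on. Now take any plan, with activation probabilities $a_u$ at the even epochs $u\ge t$, and let $a=\sum_ua_u$. The sign that the switch does not currently have is designated at least once, and at that epoch $\pi\le a/2$. The plan therefore costs at least
$$\sum_uc_ua_u+\tfrac14(1-a)^+ .$$
Since $c_u$ is strictly increasing and below $\frac14$, this exceeds $c_t$ unless $a_t=a=1$.

So LP-update activates all $J$ switches in each of the first $K-2J$ even epochs. Its total reward is at most $K(J+\frac12)-(K-2J)J/8$, whereas always activating the fillers earns $KJ$. Since $K\ge4J$ and $J\ge16$,
$$V_{\rm opt}-V_{\rm up}\ge\frac1N\Big(\frac{KJ}{16}-\frac K2\Big)\ge\frac{KJ}{32N}\ge\frac T{136}. \qquad\square$$
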